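\documentclass{article}
\usepackage[a4paper, margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Poles of the almost sure convergence rate of push-sum\\ with independently activated links}
\author{Claude}
\date{Autonomous unpublished manuscript}
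\maketitle

\begin{abstract}
Gerencs\'er and Kornyik bound the almost sure convergence rate of homogeneous push-sum algorithms using a spectral quantity that is convex in the message weight $q$. We compare this bound with the true rate for their test protocol, in which links are activated independently, on connected transitive graphs with $N$ vertices and degree $d\ge3$.

Every subinterval of $[1/2,1]$ of length $2\pi/\sqrt N$ contains a weight for which all nodes almost surely reach the exact average in finite time. The true rate has a logarithmic pole at each such weight, while the bound stays finite. Hence the bound has no converse up to a constant factor, and its convexity does not extend to the true rate.

When $d$ is not a prime power, we determine all terminating weights $q\neq1/2$. If the graph is also non-bipartite, they are precisely the weights for which some one-step update matrix is singular. The $5\times6\times7$ torus has more than $10^{24}$ of them. We do not bound the time until termination.
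\end{abstract}

\section{Introduction}

Push-sum \cite{kempe}, also known as weighted gossip \cite{benezit}, computes an average over a network using one-way messages. A sending node passes on a proportion $q$ of what it holds. The estimates converge exponentially, and it is natural to choose $q$ so that the almost sure exponent is as small as possible.

Gerencs\'er and Kornyik \cite{gk25} make this choice tractable for protocols with a homogeneous correlation structure on a transitive network. They bound the exponent by $\frac12\log\xi_1$, where $\xi_1$ is the largest root of a polynomial built from the spectrum of the network. They prove that $\xi_1$ is convex in $q$ and propose to minimize it. We ask how far these two results are from describing the true rate, for the protocol on which their experiments are run \cite[Example 3]{gk25}.

{\bf Related work.} The true rate is the second Lyapunov exponent of the update matrices \cite{gg}, and Lyapunov exponents are incomputable in general \cite{tb}. Second moments give computable upper bounds. These were developed for i.i.d.\ protocols in \cite{iutzeler,g22}, reduced to spectral formulas in \cite{gk24,gk25}, and recently extended to Markovian protocols in \cite{gk26}.

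A separate line of work concerns consensus in finitely many steps. Hendrickx, Shi and Johansson \cite{hsj} achieve it on every connected undirected graph by stochastic matrices with positive diagonals, choosing the weights freely at each step. The closest result with a prescribed weight is due to Shi, Li, Johansson and Johansson \cite{shi}: on a complete graph, a suitable sequence of one-way and two-way gossip steps of weight $1/2$ reaches exact consensus. That weight is special because a two-way step makes two neighbors equal. We study the other weights, for which all steps between two nodes are invertible and a singular update may have to involve many nodes. The underlying question is whether a finite set of matrices has a zero product, which is undecidable for general integer matrices \cite{paterson}.

{\bf Contributions.} For independent link activation on a connected transitive graph of degree $d\ge3$, and for $q\ne1/2$, we show that a single singular update forces exact termination, provided an explicit arithmetic condition holds. If $d$ is not a prime power, the resulting criterion is necessary as well, and the arithmetic condition is automatic for non-bipartite graphs. For prime power degrees we prove sufficiency only.

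In every degree $d\ge3$, the terminating weights become dense in $[1/2,1]$ as the network grows. At these weights the bound of \cite{gk25} can be improved to $-\infty$. Near them it is off by arbitrarily large factors, even though all updates are then invertible. The weights that minimize the true rate do not depend on the activation probability, and there can be exponentially many of them. We also give lower bounds on the rate that control the order of the poles and their total width.

These statements concern the limit of infinite time on a fixed network, as does the bound of \cite{gk25}. The events that cause termination may be extremely rare, so there is no conflict with the good agreement found there in simulations.

{\bf Layout.} Section \ref{sec:model} defines the protocol. Section \ref{sec:main} gives the termination criterion, and Section \ref{sec:tuning} draws the consequences for the choice of weight. Section \ref{sec:examples} treats specific networks. The algebraic tools are proved in the Appendices.

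\section{Model description}\label{sec:model}

The following is in force throughout.

\begin{assumption}\label{ass}
The network $G=(V,E)$ is a simple, connected, vertex-transitive graph with $N$ vertices and degree $d\ge3$. At each step, each of the $dN$ directed links is active with probability $\rho\in(0,1)$, independently over links and time.
\end{assumption}

Let $S_i$ be the set of neighbors to which $i$ has an active link. If $S_i\neq\emptyset$, then $i$ keeps the proportion $1-q$ of its holdings and divides the rest equally among $S_i$. Here $q\in(0,1)$ is the parameter written $\tilde q$ in \cite{gk25}. The update matrix is
\[
A=(1-q)I+qF^\top,
\]
where row $i$ of the stochastic matrix $F$ is uniform on $S_i$, or is $e_i^\top$ if $S_i=\emptyset$. By an \emph{update} we mean any one of these $2^{dN}$ matrices. Each has positive probability.

Put $H(t)=A(t)\cdots A(1)$ and $J=\one\one^\top/N$. The values are $x(t)=H(t)x(0)$, the auxiliary variables are $w(t)=H(t)\one$, and node $i$ estimates the initial average $\bar x$ by $x_i(t)/w_i(t)$. We have
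\begin{equation}\label{eq:error}
x(t)-\bar x\,w(t)=H(t)(I-J)x(0).
\end{equation}
By the Furstenberg--Kesten theorem \cite{fk}, the limit
\[
\zeta(q)=\lim_{t\to\infty}\frac1t\log\|H(t)(I-J)\|\in[-\infty,0]
\]
exists almost surely and is deterministic. We call it the \emph{true rate}. It is also the exponential rate of $\max_i|x_i(t)/w_i(t)-\bar x|$, maximized over $\|x(0)\|\le1$, because $0<w_i(t)\le N$ and $1/\min_iw_i(t)$ is subexponential \cite[Lemma 10]{g22}.

Call $q$ \emph{singular} if some update is a singular matrix. Call it \emph{terminating} if some finite product $H$ of updates satisfies $H(I-J)=0$. Neither notion depends on $\rho$. For a terminating weight, the corresponding block of updates almost surely occurs at some point. Updates preserve $\one^\perp$, so by \eqref{eq:error} all estimates equal $\bar x$ from then on, for every $x(0)$.

\begin{lemma}\label{lem:sing}
There are at most $N2^{dN}$ singular weights. If $q$ is singular, then $\lcm(1,\dots,d)/q$ is an algebraic integer, and every real conjugate of $q$, including $q$ itself, is at least $1/2$.
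\end{lemma}
\begin{proof}
The update is singular exactly when $1/q$ is an eigenvalue of $I-F$. The matrix $\lcm(1,\dots,d)(I-F)$ has integer entries. This gives the integrality, and shows that all conjugates of $1/q$ are eigenvalues of $I-F$ too. The real eigenvalues of $I-F$ lie in $[0,2]$.
\end{proof}

\begin{prop}\label{prop:dich}
We have $\zeta(q)=-\infty$ if and only if $q$ is terminating. Every terminating weight is singular.
\end{prop}
\begin{proof}
Termination clearly gives $\zeta(q)=-\infty$. The restriction of an update $A$ to $\one^\perp$ has determinant $\det A$, so
\begin{equation}\label{eq:det}
\zeta(q)\ge\frac1{N-1}\,\E\log|\det A(1)|.
\end{equation}
Thus $\zeta(q)$ is finite if $q$ is not singular.

Now let $q$ be singular, hence algebraic, but not terminating. Choose an integer $b\geq 1$ such that $bA$ has algebraic integer entries for every update $A$. For each $t$, some vector $H(t)(e_k-e_l)$ has a nonzero entry $y$. The conjugates of the algebraic integer $b^ty\in\Q(q)$ have modulus at most $C^t$ for a constant $C$, and their product has modulus at least $1$. Hence $|y|$ decays at most exponentially in $t$, and $\zeta(q)$ is again finite.
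\end{proof}

Second moments cannot detect termination. Indeed, $H(t)=I$ with probability at least $(1-\rho)^{dNt}$. Any rate bound obtained by estimating $\E\|H(t)(I-J)\|_F^2$, including that of \cite{gk25}, is therefore at least $\frac{dN}2\log(1-\rho)$ for every $q$.

\section{A criterion for exact termination}\label{sec:main}

Put $D=\lcm(1,\dots,d-1)$. As usual, $\Z[y]$ is the ring of values of integer polynomials at $y$. Consider the condition
\begin{equation}\tag{C}\label{eq:C}
1/q\in\Z[q/D],\qquad\text{or}\qquad G\text{ is non-bipartite and }D/q\text{ is an algebraic integer.}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $q\in(0,1)$, $q\ne1/2$.
\begin{enumerate}
\item If $q$ is singular and satisfies \eqref{eq:C}, then $q$ is terminating.
\item If $d$ is not a prime power and $G$ is non-bipartite, then $q$ is terminating if and only if it is singular.
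\item If $d$ is not a prime power and $G$ is bipartite, then $q$ is terminating if and only if it is singular and $1/q\in\Z[q/D]$.
\end{enumerate}
\end{theorem}

A singular update may remove only one dimension. To use it again, the surviving vectors must be steered exactly into its kernel, and we may use neither inverses nor adjustable weights. The main step is to show that inverses are available after all, up to a scalar factor.

Let $K=\Q(q)$. We work with the transposed updates, which replace $g_i$ by $(1-q)g_i+q\av_{S_i}g$ at each sender $i$, where $\av_S$ is the average over $S$. They fix constants, so they act on $\cV=K^V/K\one$. Let $\cM$ be the monoid of linear maps on $\cV$ generated by them and by the nonzero scalars. Then
\[
q\text{ is terminating}\iff 0\in\cM .
\]
Let $\Gamma$ be the group of elements of $\cM$ that have an inverse in $\cM$. We repeatedly use a simple fact about monoids of square matrices: if a product has an inverse in the monoid, then so does each factor. This follows from $Y^{-1}=Z(XYZ)^{-1}X$.

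Write $m_{i\to j}$ for the transposed update in which only the link from $i$ to $j$ is active.

\begin{prop}\label{prop:reverse}
If $q\neq1/2$ is singular, then $m_{i\to j}\in\Gamma$ for every directed link.
\end{prop}

The proof is in Appendix \ref{app:reverse}. Once inverses are available, we can form commutators. For any vertex $o$, the vectors $(e_v)_{v\ne o}$ form a basis of $\cV$ and of the lattice $\Z^V/\Z\one$, with coordinates $g_v-g_o$. Call this a \emph{vertex basis}. In such a basis let $E_{kl}(r)$, $k\neq l$, be the identity matrix with an additional entry $r$ in position $(k,l)$.

\begin{prop}\label{prop:elem}
Let $q\ne1/2$ be singular and satisfy \eqref{eq:C}. Then $\Gamma$ contains $SL_{N-1}(\Z)$. The set $R=\{r\in K:E_{kl}(r)\in\Gamma\}$ does not depend on $k,l$ or on the vertex basis, and it is a ring containing $1$ and $q/m$ for $1\le m\le d$.
\end{prop}

This is proved in Appendix \ref{app:elem}. We can now deduce the criterion.

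\begin{proof}[Proof of Theorem \ref{thm:main}]
For part 1, take a singular update and switch on its senders one at a time, each with its full set of recipients. This gives transposed updates $B_0=I,B_1,B_2,\dots$, all with entries in $R$. Let $B_p$ be the first singular one. It is singular on $\cV$ too, since it fixes $\one$.

Suppose that $1\le k\le p$ and $B_{k-1}\in\Gamma\cap GL_{N-1}(R)$, as is the case for $k=1$. Let $i$ be the new sender and use a vertex basis containing $e_i$. The image of $B_k-B_{k-1}$ lies in $Ke_i$. Hence $B_kB_{k-1}^{-1}\in\cM$ is a matrix over $R$ that differs from the identity only in row $i$. Multiplying on the left by matrices $E_{il}(r)$ with $r\in R$ clears the off-diagonal entries of that row, so
\[
X=\operatorname{diag}(1,\dots,1,\nu,1,\dots,1)\in\cM,\qquad \nu=\det B_k/\det B_{k-1}.
\]
Conjugation by signed permutation matrices in $SL_{N-1}(\Z)$ moves $\nu$ to any diagonal position. The product of the $N-1$ matrices so obtained is $\nu I$.

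If $k<p$, then $\nu\ne0$ and $\nu I\in\Gamma$. It follows that $X\in\Gamma$, and then that $B_k\in\Gamma$. Moreover, $X^{-1}E_{il}(1)X=E_{il}(1/\nu)$ shows that $1/\nu\in R$. So $B_k\in GL_{N-1}(R)$ and the induction continues. At $k=p$ we have $\nu=0$, which gives $0\in\cM$.

For parts 2 and 3, note that $D=\lcm(1,\dots,d)$ when $d$ is not a prime power. Part 2 then follows from part 1, Lemma \ref{lem:sing} and Proposition \ref{prop:dich}.

In part 3 it remains to show that termination implies $1/q\in\Z[q/D]$. Let $g$ be the indicator of one side of the bipartition. Every update $A$ has entries in $\Z[q/D]$, and $A^\top g-g=q(Fg-g)\in q\Z^V$. By induction, $H^\top g\equiv g$ modulo the ideal $q\Z[q/D]$ for every product $H$ of updates. If $H^\top g$ is constant, subtracting two coordinates on opposite sides shows that this ideal contains $1$.
\end{proof}

\section{Consequences for optimizing the transmission intensity}\label{sec:tuning}

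We now describe the function that one would ideally minimize when choosing $q$.

\begin{theorem}\label{thm:shape}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item Every subinterval of $[1/2,1]$ of length $2\pi/\sqrt N$ has a terminating weight in its interior.
\item Suppose that $G$ is non-bipartite, $d$ is not a prime power, and $G$ has an induced path with $\ell\ge3$ edges. Then there are at least $(d-2)^{\ell-2}$ terminating weights in $(1/2,1)$.
\item If $q_0$ is terminating, there are $c,C>0$, depending on $G,\rho,q_0$, such that
\[
C\log|q-q_0|\le\zeta(q)\le c\log|q-q_0|
\]
for all $q\ne q_0$ sufficiently close to $q_0$.
\item For every $u>0$, the set $\{q\in(0,1):\zeta(q)\le-u\}$ has Lebesgue measure at most $3e^{-u/2}$.
\end{enumerate}
\end{theorem}

By part 3, the ratio of the true rate to the bound of \cite{gk25} tends to infinity as $q\to q_0$. This remains so if the bound is replaced by its optimum over all weights. Furthermore, the true counterpart $e^{2\zeta(q)}$ of $\xi_1(q)$ vanishes exactly on the finite set of terminating weights. As soon as there are two of them, it is neither convex nor quasi-convex. By part 1, this happens on all sufficiently large networks satisfying Assumption \ref{ass}.

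\begin{proof}
\emph{Part 1.} A connected vertex-transitive graph on $N\ge4$ vertices has a cycle of length at least $\sqrt{3N}$ \cite{babai}. Hence $G$ has a path with $\ell$ edges, where $\ell$ is the power of two with $\sqrt N/2<\ell\le\sqrt N$. Let each vertex of the path send to its neighbors along the path, and let all other vertices be silent. On the path, $F$ is the reflecting random walk, whose eigenvalues are $\cos(\pi k/\ell)$ for $0\le k\le\ell$. This spectrum is symmetric about zero, so the weights
\[
q_k=\frac1{1+\cos(\pi k/\ell)},\qquad 0<k<\ell/2,
\]
are singular.

To check \eqref{eq:C}, put $y=2\cos(\pi k/\ell)$ and $a=2+y=2/q_k$. Since $a$ is a nonzero algebraic integer, its monic equation gives $a\in\Z[1/a]$. Iterating $(2\cos\vartheta)^2=2\cos2\vartheta+2$ gives
\[
a^\ell\equiv y^\ell\equiv2\cos(\pi k)\equiv0\pmod{2\Z[a]} .
\]
Therefore $1/2=a^{-\ell}(a^\ell/2)\in\Z[1/a]$. As $D$ is even, $1/q_k=a/2\in\Z[q_k/2]\subset\Z[q_k/D]$. By Theorem \ref{thm:main}, each $q_k$ is terminating.

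The function $1/(1+\cos\vartheta)$ increases from $1/2$ to $1$ on $[0,\pi/2]$ with derivative at most $1$. So the $q_k$ divide $[1/2,1]$ into pieces of length at most $\pi/\ell<2\pi/\sqrt N$.

\emph{Part 2.} Let the induced path be $v_0,\dots,v_\ell$, and choose any $n_2,\dots,n_{\ell-1}\in\{3,\dots,d\}$. Let $v_0$ send to $v_1$, and let $v_1$ send to $v_0$ and $v_2$. For $2\le k<\ell$, let $v_k$ send to $v_{k-1}$, $v_{k+1}$ and $n_k-2$ neighbors off the path. All other vertices are silent.

Then $F$ is block triangular. Its block on $v_0,\dots,v_{\ell-1}$ is irreducible and tridiagonal, with zero diagonal and at least one row sum below $1$. Comparison with the leading $2\times2$ submatrix shows that the Perron root $\mu$ of this block satisfies $1/\sqrt2<\mu<1$. Since $-\mu$ is also an eigenvalue, the weight $1/(1+\mu)$ is singular, and it is terminating by Theorem \ref{thm:main}.

It remains to show that $\mu$ determines all the $n_k$. Let $g_0,\dots,g_{\ell-1}>0$ be the right Perron vector, put $g_\ell=0$, and let $r_k=g_{k+1}/g_k$. Then
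\[
r_1=2\mu-1/\mu,\qquad n_k\mu=1/r_{k-1}+r_k\quad(2\le k<\ell),\qquad r_{\ell-1}=0 .
\]
For $k\geq 2$, the inequality $r_k<\mu$ implies $1/r_{k-1}>2\mu>1/\mu$. By backward induction, $0\le r_k<\mu$ for all $k\ge1$. Hence $n_k=\lceil1/(\mu r_{k-1})\rceil$, and $\mu$ successively determines $r_1,n_2,r_2,n_3,\dots$.

\emph{Part 3.} Fix a block of $n$ activation patterns that terminates at $q_0$, and let $p>0$ be its probability. The entries of its product are polynomials in $q$. So at weight $q$, the restriction of the product to $\one^\perp$ has $\ell^1$ operator norm at most $C_0|q-q_0|$, for a constant $C_0$. Every other block has norm at most $1$. The law of large numbers gives
\[
\zeta(q)\le\frac pn\log\big(C_0|q-q_0|\big),
\]
which yields the upper bound. The lower bound follows from \eqref{eq:det}, since $\det A(1)$ ranges over finitely many nonzero polynomials in $q$.

\emph{Part 4.} Let $\mu_1,\dots,\mu_{N-1}$ be the eigenvalues of $I-F^\top$ on $\one^\perp$. Their real parts lie in $[0,2]$. By \eqref{eq:det} and Jensen's inequality,
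\[
e^{-\zeta(q)/2}\le\E\,\frac1{N-1}\sum_k|1-q\operatorname{Re}\mu_k|^{-1/2}.
\]
The integral $\int_0^1|1-qx|^{-1/2}\,dq$ is at most $2$ for $x\in[0,1]$, and equals $2(1+\sqrt{x-1})/x\le3$ for $x\in[1,2]$. Thus $\int_0^1e^{-\zeta(q)/2}\,dq\le3$, and Markov's inequality finishes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

If two adjacent vertices each send to $m$ neighbors, including each other, and all other vertices are silent, then $\det A=(1-q)^2-(q/m)^2$. So $q=m/(m+1)$ is singular for every $m\le d$.

\begin{example}
The $5\times6\times7$ torus is one of the test networks of \cite{gk25}. It is non-bipartite and has degree $6$, so every singular weight other than $1/2$ is covered by Theorem \ref{thm:main}. In particular, $2/3$, $3/4$, $4/5$, $5/6$ and $6/7$ are terminating, for every $\rho\in(0,1)$.

In the box $\{0,\dots,3\}\times\{0,\dots,4\}^2$, take the nine rows of four vertices whose last two coordinates are even. Join them in snake order by eight single vertices at alternating ends. This gives an induced path with $43$ edges. By Theorem \ref{thm:shape}, the true rate has at least $4^{41}>10^{24}$ poles. The same construction gives $2^{\Theta(N)}$ poles on the $n\times n\times n$ torus with $n$ odd.
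\end{example}

\begin{example}
The $6\times6\times6$ torus is bipartite, with $D=60$. The five weights above are still singular, and the corresponding values of $q/D$ are $1/90$, $1/80$, $1/75$, $1/72$ and $1/70$. Only the first satisfies $1/q\in\Z[q/D]$. Thus $2/3$ is terminating, while the true rate is finite at the other four weights.
\end{example}

\begin{example}
The restriction on the degree in part 2 of Theorem \ref{thm:main} cannot be dropped. The triangular prism is transitive and non-bipartite with $d=3$, and $q=3/4$ is singular. All updates have entries in $\Z[1/2]$. Let $g$ take the values $0,1,2$ on each triangle, with equal values at matched vertices. At every sender $i$,
\[
(A^\top g-g)_i=\frac3{4|S_i|}\sum_{j\in S_i}(g_j-g_i)\in3\Z[1/2],
\]
because the sum equals $3-3g_i$ when $|S_i|=3$. So $g$ is preserved modulo $3$ and never becomes constant, and $3/4$ is not terminating. We leave the full classification for prime power degrees open.
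\end{example}

\appendix
\section*{Appendix}

Throughout the Appendices, $q\ne1/2$ is a singular weight, and
\[
s=1-q,\qquad\delta=1-2q,\qquad\Lambda=\{s^a\delta^b:a,b\in\Z\}.
\]
By Lemma \ref{lem:sing}, $K$ is a number field and $\delta$ is negative under every real embedding of $K$. An element of $\Lambda$ is called \emph{odd} if it can be written with $b$ odd. Note that $\Z[s]=\Z[q]$.

\section{Tools for cancellation}\label{app:tools}

Convex cones and positive polynomials are known tools for deciding whether a matrix semigroup is a group; see \cite{dong,bd}. We prove the two statements that we need.

Call a nonzero integer polynomial \emph{full} if all its coefficients, from the constant term to the leading one, are positive. P\'olya's theorem \cite{polya} implies that if $p\in\Z[X]$ is positive on $[0,\infty)$, then $(1+X)^rp$ is full for all large $r$.

\begin{lemma}\label{lem:polya}
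Let $\lambda\in\Lambda\cap\Z[s]$ be odd and let $c\in\Z[s]$. There are full polynomials $h,f$, with $\deg f$ arbitrarily large, such that $h(s)+\lambda f(s)=c$.
\end{lemma}
\begin{proof}
Write $\lambda=p(s)$ and $c=p_0(s)$ with $p,p_0\in\Z[X]$, and let $\varphi\in\Z[X]$ be an irreducible polynomial vanishing at $s$. The nonnegative roots of $\varphi$ are the positive conjugates of $s$. At each of them $p$ is negative, since $\lambda$ is odd.

Fix $k$ with $2k\deg\varphi>\deg p$. On the closed set $\{x\ge0:p(x)\ge0\}$, the function $p/\varphi^{2k}$ is continuous and vanishes at infinity, so it is bounded. Hence $p_1=n\varphi^{2k}-p$ is positive on $[0,\infty)$ for a large integer $n$, and $p_1(s)=-\lambda$. Take $r>\deg p_0$ so large that $(1+X)^rp_1$ is full. For a large integer $n'$, the polynomials
\[
h=n'(1+X)^rp_1+p_0,\qquad f=n'(1+X)^r
\]
have the required properties.
\end{proof}

\begin{lemma}\label{lem:tri}
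Let $\cN$ be a monoid of block upper triangular matrices over $K$, of a fixed shape, whose diagonal blocks are nonzero scalar matrices. Suppose that the tuples $(a_1,a_2,\dots)$ of these scalars form a group $\cD$. Suppose also that for each $k<l$, the number $-1$ is a finite sum of ratios $a_k/a_l$ with $a\in\cD$. Then $\cN$ is a group.
\end{lemma}
\begin{proof}
List the block positions $(k,l)$ with $k<l$ in order of nondecreasing $l-k$. Let $\cU_p$ be the group of block upper triangular matrices with identity diagonal blocks that vanish in the first $p$ positions. These groups are normalized by $\cN$. If $(k,l)$ is the $p$-th position, then reading off the $(k,l)$ block is a homomorphism from $\cU_{p-1}$ to an additive group, with kernel $\cU_p$. Conjugation by an element with diagonal $a$ multiplies this block by $a_k/a_l$.

We show by induction on $p$ that for each $X\in\cN$ there is $X'\in\cN$ with $XX'\in\cU_p$. The case $p=0$ is the hypothesis on $\cD$, and the last value of $p$ gives the lemma.

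Assume the claim for $p-1$. Let $Z$ be the additive monoid of $(k,l)$ blocks of elements of $\cN\cap\cU_{p-1}$. It suffices to prove that $Z$ is a group, since the remaining block of $XX'$ can then be cancelled. The blocks form a finite-dimensional $\Q$-vector space. Extend its scalars to $\R$, and let $\mathcal C$ be the convex cone generated by $Z$.

Let $Y\in\cN\cap\cU_{p-1}$ have block $z$. Let $X\in\cN$ have diagonal $a$, choose $X'\in\cN$ with $XX'\in\cU_{p-1}$, and let $z_0$ be the block of $XX'$. The identity $XY^nX'=(XY^nX^{-1})(XX')$ shows that
\[
n(a_k/a_l)z+z_0\in Z\qquad\text{for all }n\ge1 .
\]
Dividing by $n$ gives $(a_k/a_l)z\in\overline{\mathcal C}$. Summing suitable ratios gives $-z\in\overline{\mathcal C}$. So $\overline{\mathcal C}$ is a linear space. A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal C=\overline{\mathcal C}$.

Thus $-z$ is a nonnegative combination of finitely many elements of $Z$. The coefficients can be chosen rational, since a nonempty rational polyhedron has a rational point. Hence $-nz\in Z$ for some $n\ge1$, and $-z=-nz+(n-1)z\in Z$.
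\end{proof}

\section{Reversing a message}\label{app:reverse}

Let $m_{i\leftrightarrow j}$ be the transposed update in which only the two links between $i$ and $j$ are active. It multiplies $g_i-g_j$ by $\delta$. The determinants of $m_{i\to j}$ and $m_{i\leftrightarrow j}$ are $s$ and $\delta$, so both are invertible matrices.

For a subtree $T$ of $G$, the \emph{letters} of $T$ are the maps $m_{i\to j}$, $m_{j\to i}$ and $m_{i\leftrightarrow j}$ for the edges $ij$ of $T$. A \emph{word} on $T$ is a product of letters. It acts on $\cV_T=K^T/K\one$, and also on the corresponding space of any larger tree. Let $\cM_T$ be the monoid of maps on $\cV_T$ of the form
\[
s^a\delta^{-2b}W,\qquad a\in\Z,\quad b\ge0,\quad W\text{ a word on }T .
\]
Every edge lies in a spanning tree, so Proposition \ref{prop:reverse} follows from the next lemma.

\begin{lemma}\label{lem:tree}
For every subtree $T$ with at least two vertices, $\cM_T$ is a group.
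\end{lemma}

\begin{proof}
For a single edge, $\cV_T$ is a line and $\cM_T=\Lambda$. We proceed by induction. The plan is to place every generator, as a factor, in a triangular monoid to which Lemma \ref{lem:tri} applies.

Let $T'$ have at least three vertices, and root it at a leaf. Let $i$ be the parent of a deepest vertex, $i'$ the parent of $i$, and $L$ the set of children of $i$. All vertices of $L$ are leaves. The tree $T=T'\setminus L$ and the star $S=L\cup\{i\}$ are smaller than $T'$ and have at least two vertices, so $\cM_T$ and $\cM_S$ are groups. Every element $X$ of either group can be written as
\begin{equation}\label{eq:rep}
X=\sigma^{-1}W,\qquad\sigma=s^a\delta^{2b},\quad b\ge1,
\end{equation}
where the word $W$ contains every letter of the tree in question. To see this, write $X=(XY^{-1})Y$, where $Y$ is $\delta^{-2}$ times a product of all the letters.

\medskip\noindent\emph{Step 1: a triangular monoid.}
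List the vertices of $T$ as $v_0,\dots,v_r=i$, with parents before children. Let $\cF_k\subset\cV_{T'}$ consist of the vectors that are constant on $\{v_0,\dots,v_k\}$. Consider the flag
\[
0\subset K\one_S\subset\cF_{r-1}\subset\dots\subset\cF_0=\cV_{T'} .
\]
Its successive quotients are the line $K\one_S$, the space $\cF_{r-1}/K\one_S\cong\cV_S$, and the lines $\cF_{k-1}/\cF_k$ for $1\le k<r$.

Let $\cN$ consist of those elements of $\cM_{T'}$ that preserve the flag and act on each quotient by a scalar in $\Lambda$. Write these scalars as $(\alpha,\beta,\gamma)$, where $\gamma=(\gamma_1,\dots,\gamma_{r-1})$ is empty if $r=1$. Let $\cD$ be the monoid of all tuples that occur. A scalar written in place of $\gamma$ stands for a constant tuple. The following words lie in $\cN$.
\begin{itemize}
\item The word $P=\prod_{j\in L}m_{j\to i}$ has diagonal $(1,s,1)$.
\item The product $Q$ of the letters from $v_1,\dots,v_{r-1}$ to their parents has diagonal $(1,1,s)$.
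\item Applying \eqref{eq:rep} to the identity of $\cM_S$ gives a word $W_S$ containing all letters of $S$, with diagonal $(1,s^{a_0}\delta^{2b_0},1)$ and $b_0\ge1$.
\end{itemize}

\medskip\noindent\emph{Step 2: prescribing the diagonal on $T$.}
Let $v\in T$ have parent $p$. For every $\nu\in\Lambda$, the group $\cM_T$ contains the map that replaces $g_v$ by $g_p+\nu(g_v-g_p)$ and leaves the other coordinates unchanged. For $\nu=s$ this map is $m_{v\to p}$. For $\nu=\delta$ it is $m_{v\leftrightarrow p}\,m_{p\to v}^{-1}\,m_{v\to p}$. Indeed, with $z=g_v-g_p$, the two factors on the right together preserve $z$ and subtract $qz$ from $g_p$. The left factor restores $g_p$ and multiplies $z$ by $\delta$. Products and inverses give all other $\nu$.

Fix an odd $\alpha\in\Lambda$ and any $\gamma\in\Lambda^{r-1}$. Multiply these maps for $v_1,\dots,v_r$, with parameters $\gamma_1,\dots,\gamma_{r-1},\alpha$, and write the product as $\sigma^{-1}W$ according to \eqref{eq:rep}. Then $W$ preserves each $\cF_k$ and acts on $\cF_{k-1}/\cF_k$ by $\sigma\gamma_k$. In $K^T$ we have
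\[
We_i=\lambda e_i+\kappa\one_T,\qquad\lambda=\sigma\alpha,
\]
for some $\kappa$. Every letter is congruent to the identity modulo $q\Z[s]$. Hence $\lambda,\kappa\in\Z[s]$, and $1-\lambda-\kappa=qc_0$ for some $c_0\in\Z[s]$. The number $\lambda$ is odd. However, $W$ need not preserve $K\one_S$, and we correct this next.

\medskip\noindent\emph{Step 3: restoring the line $K\one_S$.}
Put $M=m_{i\to i'}$ and $u(\eta)=e_i+(1+\eta)\one_L$, so that $u(0)=\one_S$. In $\cV_{T'}$,
\begin{equation}\label{eq:u}
Pu(\eta)=u(s\eta),\qquad Mu(\eta)=s\,u\Big(\frac{\eta+q}s\Big),\qquad Wu(\eta)=\lambda\,u\Big(\frac{\eta+qc_0}\lambda\Big).
\end{equation}
For a full polynomial $h=\sum_{k=0}^nh_kX^k$, define
\[
Y_h=P^{n+1}Z_n\cdots Z_0,\qquad Z_k=M(PM)^{h_k-1}.
\]
This word has $h(1)$ factors $M$ and $h(1)$ factors $P$. Apply it from right to left, and define the level as the number of factors $M$ minus the number of factors $P$ applied so far. At level $k$, write the argument of $u$ as $s^{-k}\eta_*$. By \eqref{eq:u}, a factor $P$ leaves $\eta_*$ unchanged, and a factor $M$ applied at level $k$ adds $qs^k$ to it. Exactly $h_k$ factors $M$ are applied at level $k$, and the final level is $0$. Therefore
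\[
Y_hu(\eta)=s^{h(1)}u\big(\eta+qh(s)\big).
\]

Fix an integer $e\ge0$. By Lemma \ref{lem:polya}, there are full $h,f$ with $h(s)+\lambda f(s)=-c_0$ and $\deg f\ge e$. With $\ell=h(1)+f(1)$,
\[
Y_fWY_h\one_S=\lambda s^\ell\,u\Big(\frac q\lambda\big(h(s)+c_0+\lambda f(s)\big)\Big)=\lambda s^\ell\one_S .
\]
Delete $e$ of the leftmost factors $P$ from $Y_fWY_h$, and call the resulting word $W'$. Since $P$ is invertible and fixes $\one_S$, we still have $W'\one_S=\lambda s^\ell\one_S$.

The vectors supported on $L$ form a complement of $K\one_S$ in $\cF_{r-1}$. They are fixed by $M$ and $W$ and multiplied by $s$ under $P$, so $W'$ multiplies them by $s^{\ell-e}$. On the quotients $\cF_{k-1}/\cF_k$, both $M$ and $P$ act trivially. Hence $W'\in\cN$, with diagonal $(\sigma\alpha s^\ell,s^{\ell-e},\sigma\gamma)$. Multiplying by $\sigma^{-1}s^{-\ell}Q^\ell\in\cN$ gives
\begin{equation}\label{eq:diag}
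(\alpha,\ \sigma^{-1}s^{-e},\ \gamma)\in\cD\qquad\text{for every }e\ge0 .
\end{equation}
Here $\sigma$ depends on $\alpha$ and $\gamma$ but not on $e$.

\medskip\noindent\emph{Step 4: inverses.}
Every element of $\Lambda$ is odd or a product of two odd elements. So by \eqref{eq:diag}, every pair $(\alpha,\gamma)$ occurs in $\cD$. To show that $\cD$ is a group, it is therefore enough to show that $\mathcal K=\{\beta:(1,\beta,1)\in\cD\}$ is one.

By Step 1, $\mathcal K$ contains $s$ and $s^{a_0}\delta^{2b_0}$. Multiplying \eqref{eq:diag} for $(\alpha,\gamma)=(\delta,1)$ and $(\delta^{-1},1)$ shows that $\mathcal K$ also contains $s^{a_1-e}\delta^{-2b_1}$ for all $e\ge0$, with fixed $a_1$ and $b_1\ge1$. Thus it contains
\[
(s^{a_0}\delta^{2b_0})^{b_1}(s^{a_1-e}\delta^{-2b_1})^{b_0}=s^{a_0b_1+(a_1-e)b_0}.
\]
The exponent is negative for large $e$. So $\mathcal K$ contains all integer powers of $s$, and then all integer powers of $\delta^{2b_0b_1}$. For $\beta\in\mathcal K$ it follows that $\beta^{-2b_0b_1}\in\mathcal K$, and hence $\beta^{-1}\in\mathcal K$. So $\cD$ is a group.

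For any two diagonal positions, the ratios of the corresponding entries form a subgroup of $\Lambda$. If neither position is that of $\beta$, this subgroup is all of $\Lambda$. Otherwise it contains $s$, because of $P$, and it contains $\delta\sigma$, by \eqref{eq:diag} with $\alpha=\gamma=\delta$. In both cases it contains $s$ and a positive odd power of $\delta$. Lemma \ref{lem:polya} with $c=-1$ then expresses $-1$ as a sum of such ratios.

By Lemma \ref{lem:tri}, $\cN$ is a group. Each letter of $T'$ is a letter of $S$ or of $T$, so it is a factor of $W_S\in\cN$ or of $W'\in\cN$. The scalars $s^{\pm1}$ and $\delta^{-2}$ lie in $\cN$ as well. Hence every generator of $\cM_{T'}$ has an inverse in $\cM_{T'}$.
\end{proof}

\section{Generating the elementary matrices}\label{app:elem}

We use the classical commutator calculus of transvections, together with two facts about the graph $G-i$ obtained by deleting a vertex $i$.

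First, $G-i$ is connected. This holds when $i$ is a leaf of a spanning tree, and hence for all $i$ by transitivity. Second, if $G$ is non-bipartite, then so is $G-i$. Otherwise, by transitivity, every odd cycle would pass through all vertices. A shortest odd cycle has no chord, so $G$ would be a cycle, contrary to $d\ge3$.

\begin{proof}[Proof of Proposition \ref{prop:elem}]
Put $\theta=q/D$. For a linear functional $\phi$ on $\cV$, let $\tau_i(\phi)$ be the map $g\mapsto g+\phi(g)e_i$. We write $g_k-g_l$ for the functional taking this value at $g$. The set
\[
\cI_i=\{\phi:\ \phi(e_i)=0,\ \tau_i(\phi)\in\Gamma\}
\]
is an additive group. It is a $\Z[q]$-module, because $m_{i\to j}\in\Gamma$ by Proposition \ref{prop:reverse} and $m_{i\to j}\tau_i(\phi)m_{i\to j}^{-1}=\tau_i(s\phi)$. If $X\in\Gamma$ fixes $e_i$, then $X^{-1}\tau_i(\phi)X=\tau_i(\phi\circ X)$. Taking $X=\tau_j(\psi)$ and subtracting $\phi$ gives the rule
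\begin{equation}\label{eq:rule}
\phi\in\cI_i,\quad\tau_j(\psi)\in\Gamma,\quad\psi(e_i)=0\qquad\Longrightarrow\qquad\phi(e_j)\,\psi\in\cI_i .
\end{equation}

\medskip\noindent\emph{Step 1: differences between neighbors of $i$.}
Let $m_{i\to S}$ be the transposed update in which $i$ is the only sender and has recipient set $S$. For $j\in S$,
\[
m_{i\to S}\,m_{i\to j}^{-1}=\tau_i\big(q(\av_Sg-g_j)\big)\in\cM .
\]
The product of these maps over $j\in S$ is the identity, so
\begin{equation}\label{eq:av}
q(\av_Sg-g_j)\in\cI_i
\end{equation}
and $m_{i\to S}\in\Gamma$. Let $k,l$ be distinct neighbors of $i$ and let $1\le m\le d-1$. Choose a set $S_0$ of $m-1$ other neighbors. Then
\[
m_{i\to S_0\cup\{k\}}\,m_{i\to S_0\cup\{l\}}^{-1}=\tau_i\Big(\frac qm(g_k-g_l)\Big)\in\Gamma .
\]
The numbers $1/m$ with $m\le d-1$ generate the additive group $\frac1D\Z$. Hence
\begin{equation}\label{eq:theta}
\theta(g_k-g_l)\in\cI_i\qquad\text{for all neighbors }k,l\text{ of }i .
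\end{equation}

\medskip\noindent\emph{Step 2: all differences.}
Fix $i$. We claim that $g_k-g_l\in\cI_i$ for all $k,l\ne i$. For $j\ne i$, consider the $\Z[q]$-module $\cJ_j=\{\phi(e_j):\phi\in\cI_i\}$. By \eqref{eq:theta}, it contains $\theta$ when $j$ is a neighbor of $i$.

If $jk$ is an edge of $G-i$, then $j$ has a neighbor $l\notin\{i,k\}$, since $d\ge3$. By \eqref{eq:theta} at the vertex $j$, we may apply \eqref{eq:rule} with $\psi=\theta(g_k-g_l)$. This gives
\begin{equation}\label{eq:walk}
\theta\cJ_j\subset\cJ_k\qquad\text{for every edge }jk\text{ of }G-i .
\end{equation}
We now treat the two alternatives in \eqref{eq:C}.

Suppose that $1/q\in\Z[\theta]$. Since $q=D\theta$, both $D$ and $\theta$ are units of $\Z[\theta]$. By \eqref{eq:walk} and connectivity, each $\cJ_j$ contains a power $\theta^n$ and is closed under multiplication by $\theta^2$. It is also closed under multiplication by $D\theta$, so it contains $D\theta^n\Z[\theta]=\Z[\theta]$. In particular, $1/q\in\cJ_j$. Applying \eqref{eq:rule} to $m_{j\to k}=\tau_j(q(g_k-g_j))$ gives $g_k-g_j\in\cI_i$ for every edge $jk$ of $G-i$. Summing along paths proves the claim.

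Suppose instead that $G$ is non-bipartite and $1/\theta$ is an algebraic integer. The monic equation of $1/\theta$ gives $1/\theta\in\Z[\theta]$. In $G-i$, any two vertices are joined by walks of all sufficiently large lengths. By \eqref{eq:walk}, each $\cJ_j$ contains all large powers of $\theta$, and hence all of $\Z[\theta]$. In particular, $1/\theta\in\cJ_j$. Now \eqref{eq:rule} and \eqref{eq:theta} give $g_k-g_l\in\cI_i$ whenever $k$ and $l$ have a common neighbor in $G-i$. Summing along walks of even length proves the claim.

\medskip\noindent\emph{Step 3: the ring $R$.}
For distinct $i,k,l$, the map $\tau_i(r(g_k-g_l))$ is $E_{ik}(r)$ in the vertex basis omitting $l$. By Step 2, $\Gamma$ contains all matrices $E_{ik}(1)$, and these generate $SL_{N-1}(\Z)$.

Since $N-1\ge3$, the matrices $E_{ik}(r)$ for a fixed $r$ are conjugate under $SL_{N-1}(\Z)$, over all positions and all vertex bases. So $R$ is well defined. It is an additive group containing $1$. It is closed under multiplication because the commutator of $E_{ij}(r)$ and $E_{jk}(r')$ is $E_{ik}(rr')$ for distinct $i,j,k$.

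By \eqref{eq:theta}, $\theta\in R$, and so $q/m\in R$ for $m\le d-1$. Finally, take $S$ in \eqref{eq:av} to be the whole neighborhood of $i$. This gives $\phi\in\cI_i$ and a vertex $j'\neq i$ with $\phi(e_{j'})=q/d$. Choose distinct $k,l\notin\{i,j'\}$. Rule \eqref{eq:rule} with $\psi=g_k-g_l\in\cI_{j'}$ shows that $q/d\in R$.
\end{proof}

\end{document}
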